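# Chaos and Escape in Right-Angle Constant Bearing Pursuit on a Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can join a circling collective by pursuing one of its members with a constant bearing (CB) law. When the bearing is a right angle, its relative motion is known to be integrable. In this work we ask whether a chain of such agents must stay with the collective. All agents have unit speed, and each branch agent keeps its target at a right angle, on the side toward which the cycle turns. We show that the first two agents of the branch always remain bounded. If the orbit of the first is sufficiently close to a collision orbit, then the second has chaotic motions, and these can drive the third to infinity. In that case the distance of the third agent from the cycle can track any schedule $R_*(t)$ that is sufficiently large and has $|R_*\dot R_*|$ sufficiently small. In particular it can grow like $\sqrt t$, which is the fastest possible order. The initial states from which the third agent escapes have measure zero.

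## I. Background

Cyclic CB pursuit produces rectilinear, circling and spiraling formations from pairwise interactions [1], [2]. Galloway and Dey [3] attached branches to the cycle, so that agents can join a formation without affecting it. For one agent pursuing a circling cycle at a right angle, they found a conserved quantity and a family of periodic relative motions. They left branches with several tiers for later work. Related integrable motions occur in mutual motion camouflage [4] and beacon pursuit [5]. More recently, pursuit of a circling target has been studied by numerical continuation [6], and Yoshihara [7] has proved that a slower pure pursuer of a target on an ellipse approaches a periodic motion unless capture occurs.

A branch cannot disturb the cycle, but can the cycle lose the branch? For right-angle bearings we find that the answer depends on the *depth* of an agent, that is, the number of arcs between it and the cycle.

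- At depth at most two, every motion is bounded (Theorem 3.2).
- At depth two, there are chaotic motions whenever the conserved quantity of the first agent is small and nonzero (Theorem 3.6).
- At depth three, under the same assumption, there are motions that escape to infinity at the optimal order $\sqrt t$ (Theorem 4.3 and Corollary 4.4).

Thus three is the least depth at which an agent can be lost. With two agents on the cycle, this happens in a collective of five, without noise or external input. We know of no earlier proof of chaos, or of escape driven by chaos, in CB pursuit.

Several of our ideas come from Hamiltonian dynamics. Confinement by invariant curves near infinity is Moser's [8], [9]. The chaotic motions follow chains of collision orbits, in the spirit of Bolotin and MacKay [10], although our collisions are tangential and need a different local analysis. Steering a slow variable by switching between fast motions is the mechanism of Gelfreich and Turaev [11], developed further in [12], [13]. Those works assume a suitable chaotic set. Our main task is to construct one in the pursuit system, and to prove that switching within it moves the mean position of an agent. We also use shooting in the manner of Ważewski [14], and a recurrence argument similar to that of Kunze and Ortega [15].

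## II. Modeling a Right-Angle Branch

### A. Agents and bearings

We identify the plane with $\mathbb C$, with inner product $\langle\cdot,\cdot\rangle$. All agents have unit speed. The feedback law of [16] leaves invariant the CB manifold, on which every agent holds its prescribed bearing [1]. We work on this manifold.

Suppose the cycle is at a counter-clockwise circling equilibrium, and label by $0$ the cycle agent to which the branch is attached. After scaling length and time by a common factor and choosing axes,
$$z_0(t)=-\tfrac12e^{2it}.$$
Agent $k\ge1$ pursues agent $k-1$ with bearing $\alpha_k$, so its velocity is $e^{-i\alpha_k}(z_{k-1}-z_k)/|z_{k-1}-z_k|$. If its target is bounded, then $\frac{d}{dt}|z_k|=-\cos\alpha_k+O(1/|z_k|)$. An acute bearing therefore keeps the agent bounded, and an obtuse bearing lets a distant agent leave. We study the borderline case $\alpha_k=\pi/2$:
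$$\dot z_k=i\,\frac{z_k-z_{k-1}}{|z_k-z_{k-1}|},\qquad k=1,2,3.\tag{1}$$
A solution ends if an agent meets its target. Given $z_{k-1}(t)$, equation (1) is Hamiltonian with Hamiltonian $|z_k-z_{k-1}(t)|$, so it preserves area.

### B. Shape dynamics and the collision orbit

Write $\dot z_k=ie^{i\psi_k}$. For one pursuer and its target, let $\rho=|z_k-z_{k-1}|$, let $\phi=\psi_{k-1}-\psi_k$ modulo $2\pi$, and let $u=\dot\psi_{k-1}$ be the curvature of the target. Set
$$w=1-\cos\phi,\qquad \zeta=\rho e^{-i\phi}.$$
Then $z_k-z_{k-1}=\rho e^{i\psi_k}=e^{i\psi_{k-1}}\zeta$. Differentiation gives the shape dynamics
$$\dot\rho=\sin\phi,\qquad \dot\phi=u-w/\rho,\qquad \dot\psi_k=w/\rho,\tag{2}$$
and hence
$$\dot\rho^2=w(2-w),\qquad \tfrac{d}{dt}(\rho w)=u\rho\dot\rho.\tag{3}$$
For constant $u$, the function $\rho w-u\rho^2/2$ is conserved. Up to scale, this is the conserved quantity of [3].

Take $u=1$ and put $H=\rho w-\rho^2/2$, so that
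$$w=H/\rho+\rho/2,\qquad \dot\phi=\tfrac12-H/\rho^2.\tag{4}$$
The maximum $H=2$ is an equilibrium, and every other nonzero level is a periodic orbit. For $h$ near $0$, let $\zeta_h(\tau)$ be the solution with $H=h$ whose distance is greatest at $\tau=0$. At that time $\phi=\pi$ and $\rho=2+\sqrt{4-2h}$. For $h=0$,
$$\rho=4\cos^2(\tau/4),\qquad \phi=\pi+\tau/2,\qquad |\tau|<2\pi.\tag{5}$$
This orbit begins and ends in collision, so it is an exception to the periodicity statement in [3]. Our construction takes place near it.

For small $h\neq0$, let $\Pi(h)$ be the half-period of $\zeta_h$. The distance increases on $[-\Pi(h),0]$, starting from its minimum $\rho_m$. There are two kinds of close approach.

- If $h<0$, then $\rho_m=\sqrt{-2h}$ and $\phi=0$ there. The pursuer slides past its target.
- If $h>0$, then $\rho_m=2-\sqrt{4-2h}$ and $\phi=\pi$ there. The pursuer makes an additional small loop.

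## III. A Branch with Two Agents

The target of agent 1 has curvature $2$, so agent 1 conserves $E=\rho w-\rho^2$. Scaling length and time by $2$ turns its shape dynamics into (4) with $H=2E$.

### A. Boundedness

We use the small twist theorem in the following form.

**Theorem 3.1 (Moser [8]).** *There are an integer $\ell$ and a number $\nu>0$ with the following property. Let $\gamma\in\mathbb R$ and $0<\delta\le1$, and let*
$$(\theta,r)\mapsto\big(\theta+\gamma+\delta r+\delta f(\theta,r),\ r+\delta g(\theta,r)\big)$$
*be a smooth embedding of the annulus $1\le r\le2$, with $\|f\|_{C^\ell}+\|g\|_{C^\ell}<\nu$. If every Jordan curve going around the annulus meets its image, then some such curve is invariant.*

**Theorem 3.2.** *In every solution of (1), $z_1$ and $z_2$ are bounded on the whole interval of existence.*

*Proof.* If $E=0$, this interval is finite by (5). Otherwise the shape of agent 1 is periodic or constant, so $z_1$ is bounded and $z_1(t+T)=e^{2iT}z_1(t)$ for some $T>0$.

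For an agent at $Re^{i\theta}$ with bounded target $z$ and $R$ large, (1) gives
$$R\dot R=\operatorname{Im}(ze^{-i\theta})+O(R^{-1}),\qquad \dot\theta=R^{-1}+O(R^{-3}).\tag{6}$$
The right-hand sides are analytic in $\theta$ and $1/R$, including at $1/R=0$.

Multiply the Hamiltonian of agent 2 by a smooth radial cutoff that vanishes near the track of agent 1 and equals one far away. The resulting time-$T$ map, followed by rotation through $-2T$, is an area-preserving diffeomorphism of the plane. In the coordinate $r=T/(\delta R)$, (6) puts it in the form of Theorem 3.1, with $f,g=O(\delta)$ in $C^\ell$. A curve going around the annulus and its image both surround the origin and enclose equal areas, so they meet.

Thus there is an invariant curve for every small $\delta$. Carried by the flow, it surrounds the origin at distance comparable to $1/\delta$ for all time. The cutoff equals one there, so solutions of (1) cannot cross it. For small $\delta$ it encloses the initial position of agent 2. ∎

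### B. Orbits close to collision

For small $h\ne0$, write $\lambda=|2h|^{1/4}$ and let $\pm$ denote the sign of $h$. We need expansions of the half-period and of the moment
$$M(h)=\int_{-\Pi(h)}^0e^{i\tau}\zeta_h(\tau)\,d\tau,\qquad\text{where }\Pi(0)=2\pi.$$
Define
$$k_\pm(x)=(x\pm1/x)^{-1/2}-x^{-1/2},\qquad a_\pm=-\int_0^\infty k_\pm\,dx,\qquad b_\pm=\int_0^\infty xk_\pm\,dx,$$
where the first term of $k_-$ is read as zero for $x\le1$.

**Lemma 3.3.** *We have $a_\pm>0$ and $b_+<0<b_-$. As $h\to0$,*
$$\Pi(h)=2\pi-a_\pm\lambda+o(\lambda),\qquad M(h)=M(0)+b_\pm\lambda^3+o(\lambda^3).\tag{7}$$

*Proof.* Since $k_+<0$, we have $a_+>0>b_+$. For $x>1$, $k_-=x^{-1/2}g$, where $g=(1-x^{-2})^{-1/2}-1$ is positive and $\int_1^\infty g=1$. Hence $a_->2-1$ and $b_->-\frac23+1$.

Let $t_h(\rho)$ be the time that the outgoing half of $\zeta_h$ spends at distance at least $\rho$. The part of this half-orbit with $\rho\ge1$ depends smoothly on $h$. The part with $\rho\le1$ and $w>1$ exists only if $h>0$. On it $\rho<2h$ and $\dot\phi<1-1/(2h)$, so it lasts a time $O(h)$.

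On the remaining part, express $1/\dot\rho$ as a function $F_h(\rho)$, and extend $F_h$ by zero to $(0,1]$. Put $k_h(x)=\lambda(F_h-F_0)(\lambda^2x)$ for $x\le\lambda^{-2}$, and $k_h=0$ beyond. Then, uniformly for $0\le r\le\lambda^{-2}$,
$$t_h(\lambda^2r)-t_0(\lambda^2r)=\lambda\int_r^\infty k_h\,dx+O(h).\tag{8}$$

At $\rho=\lambda^2x$ we have $2w=\lambda^2(x\pm1/x)$. By (3), wherever $F_h\neq0$,
$$\lambda F_h=(x\pm1/x)^{-1/2}(1-w/2)^{-1/2}.$$
Thus $k_h\to k_\pm$ almost everywhere. On $(0,2]$ there is a common integrable bound, since $w\le1$. For $x\ge2$, $w$ lies between $3\rho/8$ and $5\rho/8$. The mean value theorem then gives $F_h-F_0=O(|h|\rho^{-5/2})$, that is, $k_h=O(x^{-5/2})$. By dominated convergence,
$$\int_0^\infty(1+x)|k_h-k_\pm|\,dx\to0.$$
Setting $r=0$ in (8) proves the first expansion.

For the second, (2) and (4) give $\zeta_h=\rho-h-\rho^2/2-i\rho\dot\rho$. With $f(\rho)=\rho-\rho^2$, this reads
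$$e^{i\tau}\zeta_h=e^{i\tau}\big(f(\rho)-h\big)-i\tfrac{d}{d\tau}\big(e^{i\tau}\rho^2/2\big).$$
The total derivative contributes $-8i+O(h)$ to $M(h)$. Write $f$ as the integral of $f'$, exchange the order of integration, and use smooth dependence on $h$ where $\rho\ge1$. This gives
$$M(h)-M(0)=\int_0^1f'(\rho)\int_{-t_h(\rho)}^{-t_0(\rho)}e^{i\tau}\,d\tau\,d\rho+O(h).$$
Substitute $\rho=\lambda^2r$. For fixed $r$, both $f'(\rho)$ and $e^{i\tau}$ tend to $1$. By (8) and dominated convergence, the right side divided by $\lambda^3$ tends to $\int_0^\infty\int_r^\infty k_\pm\,dx\,dr=b_\pm$. ∎

Both kinds of close approach shorten the period, so either can be used to meet the same timing condition. This will give chaos. They change the moment in opposite directions, and this will give escape.

### C. The track of the first agent

Let $E\ne0$ be small. By (7), the shape of agent 1 has period
$$T=2\pi-\varepsilon,\qquad \varepsilon\sim a_{\operatorname{sgn}E}\,|4E|^{1/4}.\tag{9}$$
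From here through Theorem 4.3, $O$ and $o$ refer to $E\to0$ and are uniform in all other data.

Shift time and rotate the axes so that agent 1 is farthest from agent 0 at $t=0$ and the formula for $z_0$ is unchanged. Then
$$z_1(-t)=\overline{z_1(t)},\qquad z_1(t+T)=e^{-2i\varepsilon}z_1(t).\tag{10}$$
The curvature $u=\dot\psi_1$ seen by agent 2 is even and $T$-periodic.

**Lemma 3.4.** *For $|t|\le T/2$ we have $z_1(t)=\frac12+e^{it}+O(\varepsilon^2)$. For $|t|\le1$ we have $u=1+O(\varepsilon^4)$ and $\psi_1=t+O(\varepsilon^4)$.*

*Proof.* In this proof $\rho=|z_1-z_0|$. We have $\psi_1(0)=0$, $z_1(0)=\frac32+O(\varepsilon^4)$ and $u=1+E/\rho^2$. For $E=0$ the distance is $2\cos^2(t/2)$, which exceeds $1$ on $[-1,1]$. This proves the second assertion, and also the first as long as $\rho\ge1$.

By symmetry we may take $t\ge0$, so that $\rho$ decreases. While $\sqrt{2|E|}\le\rho\le1$, we have $\rho/2\le w\le3\rho/2$, and hence $\dot\rho^2\ge\rho/4$. Integrating twice with respect to $\rho$ gives
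$$\psi_1-t=O(\varepsilon^4\rho^{-3/2}),\qquad z_1-\tfrac12-e^{it}=O(\varepsilon^4/\rho)=O(\varepsilon^2).$$
When $\rho$ reaches $\sqrt{2|E|}$, both $|z_1-z_0|$ and $|\frac12+e^{it}-z_0|=2\cos^2(t/2)$ are therefore $O(\varepsilon^2)$. Both decrease from then until $T/2$. ∎

### D. Half a turn of the second agent

From now on $\rho,\phi,\zeta,H$ refer to agent 2. Call a pair $(s,h)$ *admissible* if $|s|\le\varepsilon$ and $0<a_\pm\lambda\le3\varepsilon$. Start agent 2 at time $s$ from the close approach $\zeta_h(-\Pi(h))$, and put
$$p=p(s,h)=s+\Pi(h)-2\pi=s-a_\pm\lambda+o(\varepsilon).\tag{11}$$
If $u$ were exactly $1$, its shape would be $\zeta_h(t-2\pi-p)$. For the actual solution, define
$$\mathcal H(s,h)=H(T),\qquad \Phi(s,h)=\phi(T)-\pi,\qquad I(s,h)=\int_s^T(z_2-z_1)\,dt.$$

**Lemma 3.5.** *For small $E\neq0$ and admissible $(s,h)$, the solution exists on $[s,T]$ with $\rho\ge\rho_m$ and $|z_2|\le3$, and $\dot\rho>0$ on $(s,1]$. There are $C^1$ functions $A,B,C$ on $[-5\varepsilon,5\varepsilon]$, depending on $E$ but not on $(s,h)$, such that*
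$$\begin{aligned}
\mathcal H&=A(p)+h+o(\varepsilon^4),& A'&=\varepsilon+O(\varepsilon^2),\\
\Phi&=B(p)+O(\varepsilon^4),& B'&=-\tfrac12+O(\varepsilon),\\
I&=C(p)+b_\pm\lambda^3+o(\varepsilon^3),& |C|+|C'|&=O(1).
\end{aligned}\tag{12}$$
*Moreover,*
$$B(p)=-\tfrac12\big(p+\tfrac53\varepsilon\big)+O(\varepsilon^2).\tag{13}$$

*Proof.* We treat the intervals $[s,1]$ and $[1,T]$ separately.

*The interval $[s,1]$.* Here $\rho<3/2$. Since $\ddot\rho(s)>0$, the distance initially increases. As long as it does, (3) gives
$$\rho w=\rho_mw_m+\tfrac12\bar u\,(\rho^2-\rho_m^2),$$
where $w_m\in\{0,2\}$ is the initial value of $w$ and $\bar u=1+O(\varepsilon^4)$ is an average of $u$. If $w_m=0$, then $2-w>1$. If $w_m=2$, then
$$\rho(2-w)=(\rho-\rho_m)\big(2-\tfrac12\bar u(\rho+\rho_m)\big),$$
and the last factor exceeds $1$.

In both cases $w$ and $2-w$, as functions of $\rho$, equal $1+O(\varepsilon^4)$ times their values for $u\equiv1$. By (3) the same holds for $\dot\rho$, which therefore stays positive. The time at which a given distance is reached thus changes by $O(\varepsilon^4)$, and so do $\cos\phi$ and $\sin\phi$ at that distance. Since $|\dot\zeta_h|\le\rho+2$, we obtain
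$$\zeta(t)=\zeta_h(t-2\pi-p)+O(\varepsilon^4),\qquad s\le t\le1.\tag{14}$$

Energy and time are smooth coordinates near each point of (5). Hence $\zeta(1)=\zeta_{\hat h}(1-2\pi-\hat p)$ with $\hat p=p+O(\varepsilon^4)$. To find $\hat h$, we integrate $\dot H=(u-1)\rho\sin\phi$. By (14), the factor $\rho\sin\phi$ is bounded, and it converges on compact subsets of $(0,1]$ to its value on $\zeta_0(t-2\pi)$. Therefore
$$\hat h=h+c_E+o(\varepsilon^4),\qquad \hat p=p+O(\varepsilon^4),\tag{15}$$
where $c_E=-\int_0^1(u-1)\operatorname{Im}\zeta_0(t-2\pi)\,dt=O(\varepsilon^4)$ does not depend on $(s,h)$.

*The interval $[1,T]$.* Regard $\hat h=O(\varepsilon^4)$ and $\hat p=O(\varepsilon)$ as independent initial data. The corresponding part of (5) stays away from collision, so (1) is smooth there in both positions. Replace $z_1$ by
$$\tfrac12+e^{it}\ \text{ on }[1,T/2],\qquad e^{-2i\varepsilon}\big(\tfrac12+e^{i(t-T)}\big)\ \text{ on }[T/2,T].$$
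By Lemma 3.4, (10) and Gronwall's inequality, this changes $z_2$ and its first derivatives in $(\hat h,\hat p)$ by $O(\varepsilon^2)$. It changes the target's heading at times $1$ and $T$ by $O(\varepsilon^4)$.

On each circular arc the shape obeys (4). At $T/2$ the target's position jumps by $O(\varepsilon^2)$, and its heading jumps by $-T-2\varepsilon\equiv-\varepsilon$. Thus $\phi$ decreases by $\varepsilon$, up to $O(\varepsilon^2)$, and
$$H(T)=\hat h-\varepsilon\,(\rho\sin\phi)\big|_{\zeta_{\hat h}(T/2-2\pi-\hat p)}+O(\varepsilon^2),$$
with the error measured in $C^1$. On (5) at $\tau=-\pi$, the function $\rho\sin\phi$ has value $2$ and derivative $1$. Consequently
$$H(T)=-2\varepsilon+O(\varepsilon^2),\qquad \partial_{\hat h}H(T)=1+O(\varepsilon),\qquad \partial_{\hat p}H(T)=\varepsilon+O(\varepsilon^2).$$
Also $\int_{-\pi}^0\rho^{-2}d\tau=\frac14\int_0^{\pi/4}\sec^4x\,dx=\frac13$ on (5). Integrating (4) gives
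$$\phi(T)=\frac{T-\hat p}{2}-\varepsilon+\frac{2\varepsilon}{3}+O(\varepsilon^2)=\pi-\frac{\hat p}{2}-\frac{5\varepsilon}{6}+O(\varepsilon^2).$$
Since the jump is $O(\varepsilon)$ in $C^1$, we also have $\partial_{\hat p}\phi(T)=-\frac12+O(\varepsilon)$ and $\partial_{\hat h}\phi(T)=O(1)$.

Now define $A(p)$ and $B(p)$ as the values of $H(T)$ and $\phi(T)-\pi$ for the true target $z_1$ and the data $(\hat h,\hat p)=(c_E,p)$. The preceding estimates and (15) give (13) and the first two lines of (12).

*The moment.* By (14) and Lemma 3.4,
$$\int_s^1(z_2-z_1)\,dt=e^{ip}\Big(M(h)-\int_{1-2\pi-p}^0e^{i\tau}\zeta_0(\tau)\,d\tau\Big)+O(\varepsilon^4).$$
By (7), $e^{ip}M(h)=e^{ip}M(0)+b_\pm\lambda^3+o(\varepsilon^3)$. The integral over $[1,T]$ has bounded derivatives in $(\hat h,\hat p)$, so evaluating it at $(c_E,p)$ costs $O(\varepsilon^4)$. This proves the last line of (12).

Finally, $z_2=-\frac12+2e^{it/2}+o(1)$ on $[s,T]$, so $|z_2|\le3$. ∎

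### E. Chaotic motions

The next result says that agent 2 can slide or loop at each encounter, in any prescribed order.

**Theorem 3.6.** *Let $E\ne0$ be sufficiently small. For every $\sigma\in\{-1,+1\}^{\mathbb Z}$ there is a motion of agent 2, defined for all time, with $|z_2|\le3$ and $\inf|z_2-z_1|>0$. It has close approaches at times $t_n=2nT+s_n$, with energies $h_n=H(t_n)$ satisfying*
$$s_n=o(\varepsilon),\qquad \operatorname{sgn}h_n=\sigma_n,\qquad \lambda_n:=|2h_n|^{1/4}=\frac{5\varepsilon}{3a_{\sigma_n}}+o(\varepsilon).\tag{16}$$
*The time-$2T$ map of the shape of agent 2 has a compact invariant set that factors onto the full shift on two symbols. Its topological entropy on this set is at least $\log2$.*

*Proof.* Since $u(2T-t)=u(t)$, the map $(t,\rho,\phi)\mapsto(2T-t,\rho,-\phi)$ preserves the shape dynamics. Near $(\rho,\phi)=(4,\pi)$, the functions $H$ and $\phi$ are coordinates. Hence the forward solution from approach $n$ and the backward solution from approach $n+1$ agree at time $(2n+1)T$ exactly when
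$$\mathcal H(s_n,h_n)-\mathcal H(-s_{n+1},h_{n+1})=0,\qquad \Phi(s_n,h_n)+\Phi(-s_{n+1},h_{n+1})=0.\tag{17}$$

Fix $\sigma$. For $(\xi_n,\eta_n)\in[-1,1]^2$, define an admissible pair with $\operatorname{sgn}h_n=\sigma_n$ by
$$s_n=\tfrac\varepsilon2(\xi_n-\eta_n),\qquad a_{\sigma_n}\lambda_n=\varepsilon\big(\tfrac53-\tfrac12(\xi_n+\eta_n)\big).$$
By (11),
$$\begin{aligned}p_n&:=p(s_n,h_n)=\varepsilon(\xi_n-\tfrac53)+o(\varepsilon),\\ q_n&:=p(-s_{n+1},h_{n+1})=\varepsilon(\eta_{n+1}-\tfrac53)+o(\varepsilon).\end{aligned}$$
Let $U_n$ and $V_n$ be the two left-hand sides of (17), multiplied by $\varepsilon^{-2}$ and $-2/\varepsilon$ respectively. Lemma 3.5 gives
$$U_n=\xi_n-\eta_{n+1}+o(1),\qquad V_n=\xi_n+\eta_{n+1}+o(1).$$

Consider the map
$$\xi_n\mapsto\xi_n-\tfrac12(U_n+V_n),\qquad \eta_{n+1}\mapsto\eta_{n+1}-\tfrac12(V_n-U_n),\qquad n\in\mathbb Z.$$
It is continuous in the product topology, because each component depends continuously on four variables. All its components are $o(1)$, so it sends $([-1,1]^2)^{\mathbb Z}$ into itself. The Schauder–Tychonoff theorem gives a fixed point, which solves (17). At any fixed point $\xi_n,\eta_n=o(1)$, and (16) follows.

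The set of all triples $(\sigma,\xi,\eta)$ solving (17) is compact and shift invariant, and it projects onto all sequences $\sigma$. Sending a triple to the shape at time $T$ is continuous and intertwines the shift with the time-$2T$ map. It is also injective, because $t_n$ is the only zero of $\dot\rho$ in $[2nT-1,2nT+1]$. Its image is the required invariant set. ∎

## IV. A Branch with Three Agents

By (6), a distant third agent responds to the time average of $z_2$. We first show that the symbols $\sigma_n$ can point this average in any slowly varying direction.

### A. Steering the mean position

Put $\omega=e^{-4i\varepsilon}$ and
$$\kappa=\Big(\frac53\Big)^3\Big(\frac{b_-}{a_-^3}-\frac{b_+}{a_+^3}\Big),\qquad \mu=\frac{\kappa\varepsilon^3}{2\pi^2}.$$
By Lemma 3.3, $\kappa>0$.

**Lemma 4.1.** *The motions constructed in Theorem 3.6 satisfy*
$$\int_{t_n}^{t_{n+1}}(z_2-z_1)\,dt=\omega^n\big(\Gamma-\kappa\varepsilon^3\sigma_n+e_n\big),\tag{18}$$
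*where $\Gamma=O(1)$ depends only on $E$. The error $e_n$ is always $O(\varepsilon^3)$, and it is $o(\varepsilon^3)$ when $\sigma_n=\sigma_{n+1}$.*

*Proof.* Split the integral at $(2n+1)T$. By (10) and the reversing symmetry, it equals
$$\omega^n\Big(I(s_n,h_n)+\omega\,\overline{I(-s_{n+1},h_{n+1})}\Big).$$
By (12) and (17),
$$A(p_n)-A(q_n)=h_{n+1}-h_n+o(\varepsilon^4),\qquad B(p_n)+B(q_n)=O(\varepsilon^4).$$
By (16), $h_{n+1}-h_n$ is $O(\varepsilon^4)$, and it is $o(\varepsilon^4)$ when $\sigma_n=\sigma_{n+1}$. Since $A'\sim\varepsilon$, the difference $p_n-q_n$ is $O(\varepsilon^3)$ and $o(\varepsilon^3)$ in these respective cases.

Let $p_*$ be the unique zero of $B$. Since $B'\sim-\frac12$, the second equation gives the same bounds for $p_n-p_*$ and $q_n-p_*$. We may therefore replace $C(p_n)$ and $C(q_n)$ by $C(p_*)$, within the stated error. Finally, (16) gives
$$2b_{\sigma_n}\lambda_n^3=\Big(\frac{5\varepsilon}{3}\Big)^3\Big(\frac{b_+}{a_+^3}+\frac{b_-}{a_-^3}\Big)-\kappa\varepsilon^3\sigma_n+o(\varepsilon^3).$$
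Together with the last line of (12) and $\omega=1+O(\varepsilon)$, this proves (18). ∎

**Proposition 4.2.** *Let $E\neq0$ be sufficiently small and put $L=\varepsilon^{-5}$. For every $C^1$ function $\Theta:\mathbb R\to\mathbb R$ with $|\dot\Theta|\le\varepsilon^9$, one of the motions in Theorem 3.6 satisfies, uniformly in $t$,*
$$\frac1L\int_t^{t+L}z_2(t')\,dt'=\mu e^{i\Theta(t)}+o(\varepsilon^3).\tag{19}$$

*Proof.* Put $\vartheta_n=-4\varepsilon n-\Theta(2nT)$. Choose $\sigma_n=-1$ if $\cos\vartheta_n\ge0$, and $\sigma_n=+1$ otherwise. The window $[t,t+L]$ contains $N=L/(2T)+O(1)$ complete intervals $[t_n,t_{n+1}]$. For these indices, $\omega^n=e^{i\Theta(t)}e^{i\vartheta_n}+O(\varepsilon^4)$.

The angles $\vartheta_n$ decrease in steps of $4\varepsilon+O(\varepsilon^9)$. One revolution takes $\pi/(2\varepsilon)+O(1)$ steps and contains $O(1)$ changes of symbol. Since $\int_0^{2\pi}e^{i\vartheta}\operatorname{sgn}(\cos\vartheta)\,d\vartheta=4$, comparison with a Riemann sum gives
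$$-\sum\sigma_n\omega^n=\frac{2N}{\pi}e^{i\Theta(t)}+O(\varepsilon N+\varepsilon^{-1}).$$
There are $O(\varepsilon N)$ changes of symbol in the window, so $\sum|e_n|=o(\varepsilon^3N)$.

The sum $\Gamma\sum\omega^n$ is geometric, and hence $O(1/\varepsilon)$. By (10), the same bound holds for the integral of $z_1$. The two incomplete intervals contribute $O(1)$. Since $1/\varepsilon=\varepsilon^4L$, summing (18) gives (19). ∎

### B. Escape at a prescribed pace

We can now prove the main theorem. Let $c=\kappa/(4\pi^2)$, which is a positive absolute constant.

**Theorem 4.3.** *Let agent 1 move with sufficiently small $E\ne0$, and let $\varepsilon$ be given by (9). Let $R_*:\mathbb R\to\mathbb R$ be any $C^1$ function with*
$$R_*\ge\varepsilon^{-9},\qquad |R_*\dot R_*|\le c\,\varepsilon^3.$$
*Then there are initial positions of agents 2 and 3 for which the solution of (1) exists for all time, $|z_2|\le3$, and*
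$$\big|\,|z_3(t)|-R_*(t)\big|\le11\sqrt{R_*(t)}\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Choose $\Theta$ with $\dot\Theta=1/R_*$, and fix the motion $z_2$ given by Proposition 4.2. Write $z_3=Re^{i\theta}$ and put
$$\chi=\theta-\Theta,\qquad y=\tfrac12(R^2-R_*^2).$$
By (6),
$$\dot y=\operatorname{Im}(z_2e^{-i\theta})-R_*\dot R_*+O(R^{-1}),\qquad \dot\chi=-\frac{2y}{RR_*(R+R_*)}+O(R^{-3}).\tag{20}$$
As long as $R/R_*=1+o(1)$, we have $|\dot y|\le4$ and $|\dot\chi|\le\varepsilon^9$. There is also an absolute constant $K$ such that $\dot\chi$ has the sign of $-y$ whenever $|y|>K$.

Start at a time $t_0$ with $\chi=0$ and $|y|\le10R_*^{3/2}$. We say that the solution *exits* when $|\chi|$ first reaches $\pi/2$.

*A large radial error forces an exit.* Suppose that $|y(t)|=10Q$ before exit, where $Q=R_*(t)^{3/2}$. During the next $Q$ units of time, $6Q\le|y|\le14Q$, and both $R$ and $R_*$ equal $(1+o(1))R_*(t)$. By (20), $\chi$ moves in the direction of $-y$ with speed at least $5/Q$. It therefore exits within this time. In particular $R/R_*=1+o(1)$ up to exit, and the two extreme initial values of $y$ exit on opposite sides.

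*Every exit is transversal.* Suppose the solution exits through $\chi=\pi/2$ at time $t''$. Let $t'$ be the last earlier time with $\chi=\pi/3$. Then $\dot\chi(t')\ge0$, so $y(t')\le K$. Also $t''-t'\ge(\pi/6)\varepsilon^{-9}$.

On a window $[t,t+L]\subset[t',t'']$, the angle $\theta$ varies by $O(\varepsilon^4)$. Since $c\varepsilon^3=\mu/2$, equations (19) and (20) give
$$y(t+L)-y(t)\le L\big(-\mu\sin\chi(t)+\mu/2+o(\varepsilon^3)\big)\le-\mu L/3.$$
Hence
$$y(t'')\le K-\tfrac\mu3(t''-t'-L)+4L<-K,$$
because the negative term has size at least a constant times $\varepsilon^{-6}$, while $L=\varepsilon^{-5}$. Thus $\dot\chi(t'')>0$. The argument at $-\pi/2$ is the same with signs reversed.

*Shooting.* By transversality, the initial values of $y$ that exit on each side form a relatively open subset of the initial interval. These two sets are disjoint and nonempty, so they do not cover it. Some solution therefore never exits. By the first step, it satisfies
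$$|\chi|\le\pi/2,\qquad |y|\le10R_*^{3/2}\tag{21}$$
for all $t\ge t_0$.

Let $t_0\to-\infty$ and take a convergent subsequence of the states at time $0$. The limiting solution satisfies (21) on all of $\mathbb R$. Finally, $|R-R_*|=2|y|/(R+R_*)\le11\sqrt{R_*}$. ∎

**Corollary 4.4.** *Every solution of (1) defined for all $t\ge0$ satisfies $|z_3(t)|=O(\sqrt t)$ as $t\to\infty$. For each sufficiently small $E\ne0$, there is a solution with*
$$|z_3(t)|\sim\sqrt{2c\varepsilon^3|t|}\qquad\text{as }t\to\pm\infty,$$
*and there is a solution with $\liminf_{t\to\infty}|z_3|<\infty=\limsup_{t\to\infty}|z_3|$.*

*Proof.* Since $\dot z_3$ is perpendicular to $z_3-z_2$, we have $\frac{d}{dt}|z_3|^2=2\langle z_2,\dot z_3\rangle$. This is bounded by Theorem 3.2, which proves the first claim.

For the second claim, take $R_*=(\varepsilon^{-36}+4c^2\varepsilon^6t^2)^{1/4}$ in Theorem 4.3. For the third, let $R_*$ make slow excursions of unbounded height, returning to $\varepsilon^{-9}$ after each. ∎

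### C. Rarity of escape

We now treat the position of agent 0 on its circle as a state variable. The flow on $S^1\times\mathbb C^3$ is then autonomous, and it preserves volume because its vector field has zero divergence.

**Proposition 4.5.** *The initial states for which $|z_3(t)|\to\infty$ as $t\to+\infty$ form a set of Lebesgue measure zero.*

*Proof.* Fix $D$. Let $X$ be the set of states $(z_0,z_1,z_2)$ whose forward orbits exist forever with $|z_1|,|z_2|\le D$. By Theorem 3.2, it suffices to consider escaping states over $X$. This set has finite volume and is forward invariant, so the flow preserves its measure. By the ergodic theorem, the averages $m_S=S^{-1}\int_0^Sz_2\,dt$ converge almost everywhere and in $L^1(X)$ to an invariant function $m$.

Fix $S$. The bounded function $W=-\int_0^S(1-t/S)z_2(t)\,dt$ on $X$ has derivative $z_2-m_S$ along the flow. Set
$$G=\tfrac12|z_3-m|^2-\langle W,iz_3/|z_3|\rangle.$$
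Using $\langle z_3-z_2,\dot z_3\rangle=0$, we find that as $|z_3|\to\infty$,
$$\dot G=\langle m_S-m,\,iz_3/|z_3|\rangle+O(1/|z_3|).$$

Let $Y$ be the set of escaping states over $X$ with $|z_3(0)|\le D$ and $|z_3(n)|>D$ for all integers $n\ge1$. For each $s\in[0,1)$, the images of $Y$ at times $s,s+1,\dots$ are disjoint. For large $N$, almost every orbit from $Y$ crosses the shell $\Sigma=\{N\le G\le2N\}$, whose fibers over $X$ have area $2\pi N+O(1)$. Integrating $|\dot G|$ along these crossings gives
$$N\operatorname{vol}(Y)\le\int_\Sigma|\dot G|\le\big(2\pi N+O(1)\big)\big(\|m_S-m\|_{L^1(X)}+O(N^{-1/2})\big).$$
Letting $N\to\infty$ and then $S\to\infty$ shows that $\operatorname{vol}(Y)=0$. For a sufficiently large integer $D$, any given escaping orbit visits $Y$ at an integer time. The escaping set is therefore a countable union of null sets. ∎

**Remark 4.6.** A simulation from a random initial state should thus not be expected to show permanent escape. However, by continuous dependence, the solutions of Corollary 4.4 yield a nonempty open set of initial states for which agent 3 recedes beyond any prescribed distance.

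## V. Future Work

Our escaping agents start far from the cycle, and we have not tried to optimize the threshold $\varepsilon^{-9}$. It remains open whether agent 3 can escape from states arbitrarily close to the circling equilibrium of the whole branch. It is also open whether agent 2 has chaotic motions behind every nonconstant periodic shape of agent 1, since Theorem 3.6 covers only those near collision. Finally, the identity used in Corollary 4.4 bounds the distance at depth $k\ge3$ by $O(t^{1-2^{2-k}})$. We have shown that this exponent is attained for $k=3$, and we do not know whether deeper agents can escape faster than $\sqrt t$.

## References

[1] K. S. Galloway, E. W. Justh, and P. S. Krishnaprasad, "Symmetry and reduction in collectives: cyclic pursuit strategies," *Proc. R. Soc. A*, vol. 469, no. 2158, 2013.

[2] K. S. Galloway, E. W. Justh, and P. S. Krishnaprasad, "Symmetry and reduction in collectives: low-dimensional cyclic pursuit," *Proc. R. Soc. A*, vol. 472, 2016.

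[3] K. S. Galloway and B. Dey, "Constant bearing pursuit on branching graphs," arXiv:1709.07310, 2017.

[4] M. Mischiati and P. S. Krishnaprasad, "The dynamics of mutual motion camouflage," *Systems & Control Letters*, vol. 61, no. 9, pp. 894–903, 2012.

[5] U. Halder, B. Schlotfeldt, and P. S. Krishnaprasad, "Steering for beacon pursuit under limited sensing," in *Proc. IEEE Conference on Decision and Control*, 2016, pp. 3848–3855.

[6] K. Shekhawat and N. K. Sinha, "A study of the circular pursuit dynamics using bifurcation theoretic computational approach," arXiv:2604.09065, 2026.

[7] S. Yoshihara, "Dynamical systems in elliptical pursuit and evasion," arXiv:2605.07217, 2026.

[8] J. Moser, "On invariant curves of area-preserving mappings of an annulus," *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II*, pp. 1–20, 1962.

[9] J. Moser, *Stable and Random Motions in Dynamical Systems*. Princeton University Press, 1973.

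[10] S. V. Bolotin and R. S. MacKay, "Periodic and chaotic trajectories of the second species for the n-centre problem," *Celestial Mech. Dynam. Astronom.*, vol. 77, pp. 49–75, 2000.

[11] V. Gelfreich and D. Turaev, "Unbounded energy growth in Hamiltonian systems with a slowly varying parameter," *Comm. Math. Phys.*, vol. 283, pp. 769–794, 2008.

[12] N. Brännström and V. Gelfreich, "Drift of slow variables in slow-fast Hamiltonian systems," arXiv:0710.1576, 2007.

[13] N. Brännström, E. De Simone, and V. Gelfreich, "Geometric shadowing in slow-fast Hamiltonian systems," arXiv:0905.3087, 2009.

[14] T. Ważewski, "Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires," *Ann. Soc. Polon. Math.*, vol. 20, pp. 279–313, 1947.

[15] M. Kunze and R. Ortega, "Escaping orbits are rare in the quasi-periodic Fermi–Ulam ping-pong," *Ergodic Theory Dynam. Systems*, vol. 40, pp. 975–991, 2020.

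[16] E. Wei, E. W. Justh, and P. S. Krishnaprasad, "Pursuit and an evolutionary game," *Proc. R. Soc. A*, vol. 465, no. 2105, pp. 1539–1559, 2009.
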